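# An Exponential Complexity Gap Between Square and Underdetermined Equations with a Known Convex Jacobian Enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations are needed to solve a Lipschitzian equation whose generalized Jacobian lies in a known compact convex set of operators. This set may vary continuously with the point, and its elements are surjective, with singular values between $1$ and $\kappa$. For $n$ equations in $n$ unknowns, $O(n^2\log(2\kappa/\varepsilon))$ evaluations reduce the residual from $1$ to $\varepsilon$. For underdetermined systems of certain fixed (large) dimensions, we construct point-dependent enclosures for which halving the residual takes at least $\kappa^c$ evaluations when $\kappa$ is large, with an absolute constant $c>0$. This lower bound holds for smooth mappings, and for randomized methods using derivatives of all orders. It is obtained by embedding the search for stationary points of smooth nonconvex functions of two variables into a convex family of uniformly regular equations. Only evaluations are counted, not arithmetic operations.

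**Keywords** Nonlinear equation · Underdetermined system · Clarke's generalized Jacobian · Hadamard theorem · Evaluation complexity · Lower bound

**Mathematics Subject Classification** 47J07 · 49J52 · 65H10 · 65Y20 · 90C60

## 1 Introduction

By the theorems of Hadamard and Pourciau [1], a locally Lipschitzian mapping of a Euclidean space to itself is a homeomorphism if its generalized Jacobians are uniformly nonsingular. Arutyunov, Izmailov and Zhukovskiy [2] proved the counterpart for systems with more unknowns than equations: uniform surjectivity yields a global continuous right inverse with a linear estimate. Thus, as regards existence and continuous choice of solutions, underdetermined systems behave like square ones.

It is natural to ask whether the underdetermined case can actually be reduced to the square case. One form of this question, concerning restriction to a subspace, is raised at the end of [2]; Bartl and Fabian [3] showed that a suitable subspace need not exist. That leaves room for reductions which are nonlinear, add variables, or adapt to the values of the mapping. Here we compare the two cases by the number of evaluations needed to find a solution, which takes all such possibilities into account.

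The model comes from the proofs in [2]. They enclose the generalized Jacobian in a continuous field of convex sets of surjective operators, and afterwards use only this enclosure and the values of the mapping. Accordingly, we let a method know the enclosure and evaluate the mapping at points of its choice. A model of this kind, with a constant enclosure, is also used for tuning a plant without a model [4]. The descent argument of [2] gives a bound that is quadratic in the condition number (Proposition 3.1). The question is whether the dependence can be made logarithmic, as cutting plane methods make it in convex optimization [5].

For square systems the answer is affirmative for every enclosure (Theorem 4.1). The closest earlier results are those of Chen, Li and Yannakakis [6] on $\ell_\infty$-contractions, and of Haslebacher, Lill, Schnider and Weber [7] on $\ell_p$-contractions; for even $p$, a polynomial running time is obtained in [8]. We follow the scheme of [6,7], in which Brouwer's theorem supplies a point whose evaluation discards a fixed share of the candidate solutions. What we add is that the scheme needs no contraction property, only a convex class of uniformly bi-Lipschitzian mappings.

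Our main result, Theorem 6.1, is that for underdetermined systems the answer is negative. In certain fixed dimensions, and for suitable point-dependent enclosures, a power of the condition number is necessary. Hence regular underdetermined systems can be exponentially harder than all square systems of the same size and conditioning.

The known lower bounds do not give this. Those for Brouwer fixed points [9] and stationary points [10,11] concern problems without regularity, and the chain constructions for Gauss–Newton methods [12] use growing dimension. In our model every convex combination of the hard mappings must be uniformly regular as well, and by Theorem 4.1 this requirement makes square systems easy.

We meet the requirement in Theorem 5.1, which embeds the continuous local search problem of Daskalakis and Papadimitriou [13] affinely into regular equations. The hardness is then inherited from Vavasis [10] and from Bubeck and Mikulincer [11]. The embedding was suggested by the equivariant self-maps and the mapping telescope of Conner and Floyd [14], although no result of that paper is used.

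## 2 Formal Problem Setting

All spaces carry the Euclidean norm $|\cdot|$, and $L(\mathbb R^n,\mathbb R^s)$, $n\ge s$, carries the operator norm. For an operator $A$, let $\operatorname{cov}(A)$ be the radius of the largest ball about $0$ contained in the image of the unit ball; this is the $s$th singular value of $A$. Clarke's generalized Jacobian [15] is denoted by $\partial f(x)$. We put $[t]:=\min\{1,\max\{0,t\}\}$, and write $\Pi$ for the projection onto a unit cube, which applies $[\cdot]$ to each coordinate.

The first assertion of the next theorem is [2, Theorem 6.1], and the second is from [1].

**Theorem 2.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, and let*
$$\inf\{\operatorname{cov}(A): A\in\partial f(x),\ x\in\mathbb R^n\}>k>0.$$
*Then for each $\bar x$ there is a continuous right inverse $x(\cdot)$ of $f$ on $\mathbb R^s$ with $|x(y)-\bar x|\le|y-f(\bar x)|/k$. If $n=s$, then $f$ is a homeomorphism.*

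Let $\kappa\ge1$. A *$\kappa$-enclosure* is a Hausdorff continuous mapping $\mathcal A:\mathbb R^n\rightrightarrows L(\mathbb R^n,\mathbb R^s)$ with nonempty compact convex values such that
$$\operatorname{cov}(A)\ge1,\qquad\|A\|\le\kappa\qquad\forall\,A\in\mathcal A(x),\ \forall\,x\in\mathbb R^n.$$
Let $\mathcal F(\mathcal A)$ consist of all locally Lipschitzian $f:\mathbb R^n\to\mathbb R^s$ such that $|f(0)|\le1$ and $\partial f(x)\subset\mathcal A(x)$ for all $x$.

The generalized Jacobian is insensitive to null sets [16], so the last inclusion means that $f'(x)\in\mathcal A(x)$ almost everywhere. Therefore $\mathcal F(\mathcal A)$ is convex. Its members are $\kappa$-Lipschitzian, and by Theorem 2.1 with $k\uparrow1$, each has a zero in the closed unit ball. For $n=s$ the same theorem gives
$$|x-x'|\le|f(x)-f(x')|\le\kappa|x-x'|\qquad\forall\,x,x'\in\mathbb R^n.\tag{1}$$

A *method* evaluates the unknown mapping at successive points, each chosen using the earlier values, and then returns a point. It may depend on $\mathcal A$ in any way. A *randomized* method may also make random choices, and must succeed on each instance with probability at least $1/2$.

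For $\varepsilon\in(0,1)$, let $N(n,s,\kappa,\varepsilon)$ be the least $N$ with the following property: for every $\kappa$-enclosure $\mathcal A$, some deterministic method returns a point $x$ with $|f(x)|\le\varepsilon$ after at most $N$ evaluations, for every $f\in\mathcal F(\mathcal A)$. We are interested in the growth of this number with $\kappa$.

## 3 Preliminaries

By [2, Lemma 5.1], every $\kappa$-enclosure admits a continuous field of unit vectors $\xi(v,x)\in\mathbb R^n$, defined for unit $v\in\mathbb R^s$ and all $x\in\mathbb R^n$, such that
$$\langle A\xi(v,x),v\rangle\ge1\qquad\forall\,A\in\mathcal A(x).\tag{2}$$
Performing the descent step of [2] along integral curves of this field gives the following bound.

**Proposition 3.1** *For all $n\ge s$, it holds that $N(n,s,\kappa,\varepsilon)\le\lceil2\kappa^2\ln(1/\varepsilon)\rceil$.*

*Proof* Start at $0$. At the current point $x$, evaluate $y=f(x)$, and stop if $y=0$. Otherwise put $v=-y/|y|$ and $t=|y|/\kappa^2$. By Peano's theorem, the problem $\dot\gamma=\xi(v,\gamma)$, $\gamma(0)=x$, has a solution on $[0,t]$. Move to $\gamma(t)$; this requires no evaluations.

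By the mean value theorem [15, Proposition 2.6.5], $(f\circ\gamma)'\in\mathcal A(\gamma)\dot\gamma$ almost everywhere. Hence, by (2), the increment $d=f(\gamma(t))-y$ satisfies $\langle d,v\rangle\ge t$ and $|d|\le\kappa t$. It follows that
$$|f(\gamma(t))|^2\le|y|^2-2t|y|+\kappa^2t^2=(1-\kappa^{-2})|y|^2,$$
and iteration gives the bound. □

Let $Q:=[0,1]^2$, and let $N_Q(v)$ be the normal cone to $Q$ at $v$. A point $v\in Q$ is *$\gamma$-stationary* for a function $\varphi$ if $\operatorname{dist}(-\nabla\varphi(v),N_Q(v))\le\gamma$. The next result is due to Vavasis [10] for deterministic methods, and to Bubeck and Mikulincer [11, Section 6] for randomized ones. Any exponent below $1/2$ could replace $1/3$.

**Theorem 3.1** *Let $\gamma>0$ be sufficiently small. Suppose that a deterministic or randomized method finds a $\gamma$-stationary point of every function $\varphi:Q\to\mathbb R$ with $1$-Lipschitzian gradient. Then it needs at least $\gamma^{-1/3}$ evaluations of $(\varphi,\nabla\varphi)$ in the worst case.*

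## 4 Upper Bound for Square Systems

**Theorem 4.1** *For all $n\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1)$, it holds that*
$$N(n,n,\kappa,\varepsilon)\le1+n(n+1)\ln\left(1+\frac{6\kappa^2}{\varepsilon}\right).$$

Fix a $\kappa$-enclosure with $n=s$. Write $\mathcal F=\mathcal F(\mathcal A)$, let $B$ be the closed unit ball, and put $h=\varepsilon/(3\kappa^2)$. For a finite set $Z\subset B$ of candidates, define the set of those surviving the answer $y$ at the point $x$:
$$Z(x,y):=\{z\in Z:\ |z-x|>2\kappa h,\ \ \exists\,g\in\mathcal F\text{ with }g(x)=y,\ |g(z)|\le\kappa h\}.$$

**Lemma 4.1** *For every nonempty finite $Z\subset B$ there is $x\in B$ such that*
$$\#Z(x,y)\le\frac n{n+1}\,\#Z\qquad\forall\,y\in\mathbb R^n.$$

*Proof* Assume that there is no such point. Cover $B$ by finitely many open balls of radius $h/3$ with centers $x_i\in B$, and take a subordinate continuous partition of unity $\{\lambda_i\}$. Choose $y_i$ with $\#Z(x_i,y_i)>\frac n{n+1}\#Z$. As this set is nonempty, there is $f_i\in\mathcal F$ with $f_i(x_i)=y_i$.

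Let $z(f)\in B$ be the unique zero of $f\in\mathcal F$. By (1), $|z(f)-z(g)|\le\max_B|f-g|$. Hence $x\mapsto z(\sum_i\lambda_i(x)f_i)$ is a continuous self-mapping of $B$. By Brouwer's theorem it has a fixed point $x$, so that $\sum_i\lambda_i(x)f_i(x)=0$. Carathéodory's theorem now gives a set $I$ of at most $n+1$ indices and convex coefficients $\mu_i$ such that
$$\sum_{i\in I}\mu_if_i(x)=0,\qquad|x-x_i|<h/3\quad\forall\,i\in I.$$

Each set $Z(x_i,y_i)$ misses fewer than $\#Z/(n+1)$ points of $Z$. Thus the sets with $i\in I$ have a common point $z$. Choose $g_i\in\mathcal F$ with $g_i(x_i)=y_i$ and $|g_i(z)|\le\kappa h$, and put $g=\sum_{i\in I}\mu_ig_i\in\mathcal F$. Then $|g(z)|\le\kappa h$. Since $g_i$ and $f_i$ agree at $x_i$, we also have $|g(x)|\le2\kappa h/3$. By (1), for $i\in I$,
$$|z-x_i|\le|g(z)-g(x)|+h/3\le2\kappa h,$$
which contradicts $z\in Z(x_i,y_i)$. □

*Proof of Theorem 4.1* Start with an $h$-net $Z$ of $B$ having at most $(1+2/h)^n$ points. Evaluate $f$ at the point $x$ given by Lemma 4.1. If $|f(x)|\le\varepsilon$, return $x$. Otherwise replace $Z$ by $Z(x,f(x))$ and repeat.

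Some point $z^*$ of the initial net satisfies $|f(z^*)|\le\kappa h$. If $|z^*-x|\le2\kappa h$, then $|f(x)|\le3\kappa^2h=\varepsilon$. Hence $z^*$ survives every unsuccessful evaluation, with $g=f$. After $k$ such evaluations we therefore have $1\le e^{-k/(n+1)}(1+2/h)^n$, which gives the bound. □

*Remark 4.1* The logarithm of $\kappa$ is necessary. For $n=1$ and $\mathcal A\equiv[1,\kappa]$, consider
$$f_a(x)=x-1+2\,[(\kappa-1)(x-a)/2],\qquad0\le a\le1/4.$$
The inequality $|f_a(x)|\le1/2$ can hold only in the interval $(a,a+2/(\kappa-1))$. An evaluation outside this interval reveals only on which side it lies. About $\kappa/8$ of these intervals are disjoint, so $\log_2\kappa-O(1)$ evaluations are needed. Appending the equations $x_i=0$ extends this to all $n$.

## 5 Embedding Local Search into Regular Equations

Throughout this section, $M$ is an integer exceeding a sufficiently large absolute constant, and $C$ denotes absolute constants which may change between occurrences. A quantity is *moderate* if it is at most $M^C$. All dimensions are absolute constants.

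Fix a smooth partition of unity $\pi_0,\dots,\pi_M$ on $\mathbb R$ such that $|\pi_i'|\le CM$, and $\pi_i(t)=0$ whenever $t\in[0,1]$ and $|t-i/M|\ge2/(3M)$. Let $\Theta$ be the set of mappings
$$\theta(v)=\sum_{i,j=0}^M\pi_i(v_1)\pi_j(v_2)\,\theta_{ij},\qquad v\in Q,$$
with arbitrary *nodal values* $\theta_{ij}\in[0,1]^3$. Each $\theta$ is $CM$-Lipschitzian, and near any point it is determined by four nodal values. Write $\theta=(T,V)$, where $T:Q\to Q$ and $V:Q\to[0,1]$, and put
$$\Delta(v):=V(v)-V(T(v)).$$
We call $v$ a *stalling point* if $\Delta(v)<2/M$. Finding such a point is the continuous local search problem of [13].

**Theorem 5.1** *Let $n_0=4897$ and $s_0=2377$. There is an absolute constant $C_0$ such that, for every sufficiently large $M$, there are $C^\infty$ mappings $f_\theta:\mathbb R^{n_0}\to\mathbb R^{s_0}$, $\theta\in\Theta$, with the following properties.*

(a) *The mapping $f_\theta$ depends affinely on the nodal values. Near any point $z$, it is determined by at most $C_0$ of them, whose indices depend only on $z$.*

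(b) *For all $\theta$ and $z$, it holds that $|f_\theta(0)|=1$, $\operatorname{cov}(f_\theta'(z))\ge1$ and $\|f_\theta'(z)\|\le M^{C_0}$.*

(c) *Each $z$ determines, independently of $\theta$, a set of at most $36$ points of $Q$. If $|f_\theta(z)|\le1/2$, then one of them is a stalling point.*

The difficulty is that (b) must hold for every $\theta$, although stalling points appear and disappear as $\theta$ varies. The proof has three stages.

- Lemmas 5.1 and 5.2 construct a continuous descent process on lists of fixed length which cannot get stuck.
- Lemma 5.3 converts this process into a function that is affine in $\theta$.
- Rescaled copies of that function are then combined into $f_\theta$.

To keep track of the dependence on $\theta$, we use the following notion. A *program of length $\ell$* takes an input $x$ from a unit cube, makes the *readings*
$$w_i=\theta(q_i(x,w_1,\dots,w_{i-1})),\qquad i=1,\dots,\ell,$$
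and returns $G(x,w_1,\dots,w_\ell)$. The mappings $q_i$, with values in $Q$, and $G$ do not depend on $\theta$. They must be defined for arbitrary $w_i\in[0,1]^3$ and have moderate Lipschitz constants. A composition of a bounded number of programs of bounded length is again a program.

An *item* is a pair $\omega=(a,v)\in Q^2$, consisting of an *anchor* $a$ and a *pointer* $v$. Its *cost* is
$$c(a,v):=[M\Delta(a)-1]\,(1+V(v))\in[0,2],$$
and is computed with three readings. If $c(a,v)<1$, then $a$ is a stalling point. With $\delta:=1/(2M)$, we have
$$\min\{c(a,T(v)),\,c(v,v)\}\le e^{-\delta}c(a,v).\tag{3}$$
Indeed, if $\Delta(v)\le1/M$, then $c(v,v)=0$. Otherwise $1+V(T(v))\le(1-\delta)(1+V(v))$.

Inequality (3) offers two successors, between which one cannot in general choose continuously. Keeping both doubles the memory at each step. The next lemma shows that six items are enough. A *list* is a point $x=(\omega_1,\dots,\omega_6)$ of $X:=[0,1]^{24}$, and its cost is
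$$P(x):=\min_{1\le i\le6}c(\omega_i).$$

**Lemma 5.1** *There is a program of length $19$ which takes a list $x$ and an item $\omega_0$, and returns a list $x'$ with*
$$P(x')\le\min\{P(x)+M^{-2},\ c(\omega_0)\}.$$

*Proof* Let $d_1,d_2,d_3\in\mathbb R^2$ be unit vectors with zero sum, and put $d_{i+3}=d_i$. Compute the six costs. Let $\lambda_i$ be proportional to $\max\{0,P(x)+M^{-2}-c(\omega_i)\}$, with $\sum_i\lambda_i=1$. The normalizing sum is at least $M^{-2}$, whatever the readings are. With one more reading, compute
$$b=4\sum_{i=1}^6\lambda_id_i,\qquad v=\Pi b,\qquad u=M^3(b-T(v)),\qquad\omega_*=(v,v).$$
Put $\mu_i=[-4\langle d_i,u\rangle]$ and $\mu=[2-2|u|]$, and define
$$\omega_i'=\begin{cases}(1-\mu)\big((1-\mu_i)\omega_i+\mu_i\omega_0\big)+\mu\omega_*,&i=1,2,3,\\(1-\mu_i)\omega_i+\mu_i\omega_*,&i=4,5,6.\end{cases}$$
These formulas have moderate Lipschitz constants and always produce a list. Some $i\le3$ satisfies $\langle d_i,u\rangle\le-|u|/2$, and hence
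$$|u|\ge1/2\quad\Longrightarrow\quad\mu_i=\mu_{i+3}=1\ \text{ for some }i\le3.\tag{4}$$

Suppose first that $|u|\le1$. Then $|v-T(v)|\le|b-T(v)|\le M^{-3}$, so $\Delta(v)\le CM^{-2}\le1/M$ and $c(\omega_*)=0$. The new list contains $\omega_*$: for $|u|\le1/2$ because $\mu=1$, and otherwise by (4). Thus $P(x')=0$.

Suppose now that $|u|>1$. Then $\mu=0$, and by (4) the new list contains $\omega_0$. We claim that some $i$ satisfies
$$\lambda_i>0,\qquad\langle d_i,u\rangle\ge0.$$
If all three vectors $d_1,d_2,d_3$ occur with positive weight, this holds because their sum is zero. Otherwise $b/4$ lies on a side of the triangle with these vertices, so $|b|\ge2>|T(v)|$. Then $\langle b,u\rangle>0$, which again proves the claim. For such an $i$ we have $\mu_i=0$, so $\omega_i'=\omega_i$, and $c(\omega_i)<P(x)+M^{-2}$. □

**Lemma 5.2** *There is a program of length $132$, whose mapping $G$ takes values in $[0,2]\times X$, which computes $P(x)$ together with a list $\phi(x)$ satisfying*
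$$P(\phi(x))\le e^{-\delta}P(x)+6M^{-2}\qquad\forall\,x\in X.\tag{5}$$

*Proof* Let $\omega_i=(a_i,v_i)$. Eighteen readings give $P(x)$ and the list of the items $(a_i,T(v_i))$. Insert the six items $(v_i,v_i)$ into this list one after another by Lemma 5.1. The resulting cost exceeds the least cost of these twelve items by at most $6M^{-2}$, so (3) gives (5). The length is $18+6\cdot19=132$. □

We next make the readings independent unknowns. Put $m:=2\cdot3\cdot132=792$.

**Lemma 5.3** *There are moderate numbers $H,\Lambda,1/\eta\ge1$ and smooth mappings*
$$E_\theta(y,w)\in[0,1]^m,\qquad\psi_\theta(y,w,\tau)\in\mathbb R,\qquad y\in\mathbb R^{48+m},\ w\in\mathbb R^m,\ \tau\in\mathbb R,$$
*which depend on $\theta$ as in Theorem 5.1(a) and are bounded by $H$ together with their first derivatives. The $k$th component of $E_\theta$ involves only $y$ and the first $k-1$ components of $w$, so that*
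$$r:=w-E_\theta(y,w)$$
*can replace $w$ as a coordinate. With derivatives taken at fixed $r$, the following assertions hold.*

(i) *If $|y_k|\ge2$, then $y_k\,\partial\psi_\theta/\partial y_k\ge0$.*

(ii) *If $|y_k|<2$ for all $k$ and $|\nabla_y\psi_\theta|\le\eta$, then $\psi_\theta+\partial_\tau\psi_\theta\le0$.*

(iii) *If $|r|\le1/\Lambda$ and $\psi_\theta<1/4$, then one of twelve points determined by $y$ alone is a stalling point.*

*Proof* The argument is divided into five steps.

1\. *Smoothing.* Extend the mappings $q_i$ and $G$ of Lemma 5.2 to the whole space by composing them with $\Pi$. Convolve each with a smooth probability density supported in the ball of radius $\varrho<1$ about $0$. The new mappings take values in the same convex sets and obey the same Lipschitz bounds. Their derivatives in $x_k$ vanish wherever $|x_k|\ge2$.

Run the smoothed program on $x\in\mathbb R^{24}$ with erroneous readings
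$$w_i=\theta(q_i(x,w_1,\dots,w_{i-1}))+r_i,$$
and denote its output by $(P(x,r),\phi(x,r))\in[0,2]\times X$. These mappings and the original $P,\phi$ have a common moderate Lipschitz constant $L\ge M$, independent of $\theta$ and $\varrho$.

Smoothing changes the output by at most a moderate multiple of $\varrho$. Fix $\varrho$ so small that the output for $r=0$ is within $M^{-2}/L$ of $(P(\Pi x),\phi(\Pi x))$. Then (5) gives $P(\phi(x,0),0)\le e^{-\delta}P(x,0)+9M^{-2}$. By the Lipschitz bounds, for all $x,x',r,r'$,
$$e^\delta P(x',r')-P(x,r)\le C\big(M^{-2}+L|x'-\phi(x,r)|+L^2(|r|+|r'|)\big),\tag{6}$$
$$P(\Pi x)\le P(x,r)+M^{-2}+L|r|.\tag{7}$$

Now take two copies of the smoothed program, with inputs $x^0$ and $x^1$. Let $y=(x^0,x^1,\sigma)$, where $\sigma\in\mathbb R^m$. Let $w\in\mathbb R^m$ collect the readings of both copies, regarded as free variables, and let $E_\theta(y,w)$ collect the corresponding values $\theta(q_i(\cdot))$. Then $E_\theta$ has the stated triangular form, and $r=w-E_\theta(y,w)$ is the vector of all errors.

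Denote the output of copy $i$ by $(P^i,\phi^i)$. As a function of $(y,w)$, it does not involve $\theta$. As a function of $(y,r)$, it is the mapping considered above, and depends only on $x^i$ and the errors of copy $i$.

2\. *Passing from one copy to the other.* Fix smooth functions $a,b:[0,1]\to[0,1]$, independent of $M$, such that:

- $a$ is nondecreasing, equals $0$ on $[0,1/3]$, and equals $1$ on $[2/3,1]$;
- $b$ vanishes near $0$ and $1$, equals $1$ on $[1/3,2/3]$, and is nonincreasing on $[2/3,1]$.

Set
$$K=M^2L^2,\qquad\eta=M^{-4}K^{-1},\qquad\Lambda=M^3L^4.$$
Write $\tau=(p+u)\delta$ with an integer $p$ and $u\in[0,1]$. Let $i\in\{0,1\}$ have the parity of $p$, and let $j=1-i$. Define
$$\Psi=(1-a(u))P^i+a(u)e^\delta P^j+Kb(u)^2|x^j-\phi^i|^2,\qquad\Phi=e^{-\delta u}\Psi.$$
On both sides of $\tau=p\delta$, the function $\Phi$ locally equals $e^{p\delta-\tau}P^i$. Hence $\Phi$ is smooth and periodic in $\tau$. Moreover,
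$$\Phi\ge e^{-\delta}\min\{P^0,P^1\},\qquad\Phi+\partial_\tau\Phi=\delta^{-1}e^{-\delta u}\partial_u\Psi.\tag{8}$$

3\. *Estimate at nearly critical points.* Let $x^0,x^1\in[-2,2]^{24}$, so that $d:=|x^j-\phi^i|\le C$. By (8), we always have
$$\Phi+\partial_\tau\Phi\le CMK.\tag{9}$$
We claim that
$$|\nabla_{x^j}\Phi|\le\eta\quad\Longrightarrow\quad\Phi+\partial_\tau\Phi\le C(M^{-1}+ML^2|r|).\tag{10}$$
The hypothesis implies
$$\big|a(u)e^\delta\nabla_{x^j}P^j+2Kb(u)^2(x^j-\phi^i)\big|\le2\eta.$$

If $u\le1/3$, then $Kb^2d\le\eta$, and therefore
$$\partial_u\Psi=2Kbb'd^2\le C\sqrt{K\cdot Kb^2d\cdot d^3}\le C\sqrt{K\eta}=CM^{-2}.$$
If $1/3\le u\le2/3$, then $d\le2L/K$, and (6) gives
$$\partial_u\Psi=a'(u)(e^\delta P^j-P^i)\le C(M^{-2}+L^2|r|).$$
If $u\ge2/3$, then $\partial_u\Psi=2Kbb'd^2\le0$. In each case (10) follows from (8).

4\. *Compensating the errors.* Let $\chi:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on $[-1/2,3/2]^m$, and equal to $0$ outside $(-1,2)^m$. Since $E_\theta\in[0,1]^m$, we have $\chi=1$ near $w$ when $|r|<1/2$. Also, all $|r_k|\le2$ when $\chi(w)>0$. For $y\in[-3,3]^{48+m}$, consider
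$$\chi(w)\Big(\Phi+\Lambda\big(|\sigma|^2+2\langle\sigma,r\rangle\big)\Big)-\frac12.\tag{11}$$
The term multiplied by $\Lambda$ is affine in $r$, and it equals $|\sigma+r|^2-|r|^2$.

Fix a smooth nondecreasing $\zeta:\mathbb R\to[-3,3]$ with bounded derivative which is the identity on $[-2,2]$. Define $\psi_\theta$ by (11), with every $y_k$ replaced by $\zeta(y_k)$. By Step 1, this replacement does not change $E_\theta$, $P^i$ or $\phi^i$.

In the variables $(y,w,\tau)$, the function $\psi_\theta$ depends on $\theta$ only through $r$, and affinely. The points $q_i(\cdot)$ do not depend on $\theta$. This gives the required dependence on the nodal values. The cutoffs and the periodicity in $\tau$ give a moderate bound $H$.

5\. *Verification of* (i)–(iii). Let $|y_k|\ge2$. If $y_k$ is a coordinate of $x^0$ or $x^1$, then at fixed $r$ the derivatives of $w$ and of both outputs in $y_k$ vanish. Only the term $|x^j-\phi^i|^2$ can contribute, and it has the required sign because $\phi^i\in X$. If $y_k$ is a coordinate $\sigma_l$, then the derivative equals $2\chi\Lambda(\zeta(\sigma_l)+r_l)\zeta'(\sigma_l)$. This has the required sign because $|r_l|\le2$ wherever $\chi>0$. Thus (i) holds.

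In (ii) we may assume that $\chi(w)>0$, since otherwise $\psi_\theta+\partial_\tau\psi_\theta=-1/2$. The gradient in $\sigma$ gives $2\chi\Lambda|\sigma+r|\le\eta$, and $|\sigma+r|\le C$. Hence
$$\psi_\theta+\partial_\tau\psi_\theta\le\chi(w)\big(\Phi+\partial_\tau\Phi-\Lambda|r|^2\big)+C\eta-\frac12.$$
If $|r|\ge1/2$, the expression in parentheses is negative by (9). If $|r|<1/2$, then $\nabla_{x^j}\Phi=\nabla_{x^j}\psi_\theta$, and by (10) this expression is at most
$$CM^{-1}+CML^2|r|-M^3L^4|r|^2\le CM^{-1}.$$
As $M$ is large, (ii) follows.

Under the hypotheses of (iii), we have $\chi(w)=1$ and $\Phi<3/4+1/\Lambda$. By (7) and (8), $P(\Pi x^0)<1$ or $P(\Pi x^1)<1$. Therefore one of the twelve anchors of these two lists is a stalling point. □

*Proof of Theorem 5.1* We proceed in four steps.

1\. *Construction.* Put $S=MH$ and $\nu=\eta/S^2$. Choose smooth functions $\alpha,\tilde\alpha:\mathbb R\to[0,1]$ and $\beta:\mathbb R\to(0,\infty)$ such that:

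- $\tilde\alpha$ is supported in $(1,S^3)$, equals $1$ on $[2,2S^2]$, and $|\tilde\alpha'|\le C$;
- $\alpha$ is supported in $(2,2S^2)$, equals $1$ on $[3,S^2]$, and $|\alpha'(t)|\le C/t$ for $t>0$;
- $\beta$ equals $1/S$ on $(-\infty,3]$, equals $16S$ on $[4,\infty)$, and $0\le\beta'\le CS$.

Then
$$|\alpha'|\beta\le C/S,\qquad\alpha=1\ \text{ wherever }\beta'\ne0.\tag{12}$$

The unknown is $z=(Y^0,Y^1,Y^2,W^0,W^1,W^2,t)$, with $Y^i\in\mathbb R^{48+m}$, $W^i\in\mathbb R^m$ and $t\in\mathbb R$. Its dimension is $3(48+2m)+1=n_0$. For an integer $j\ge0$ with residue $i$ modulo $3$, put
$$y^{(j)}=S^{-j}Y^i,\qquad w^{(j)}=S^{-j}W^i,\qquad t_j=S^{-j}t.$$
Define
$$\rho^i=W^i-\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ 3)}S^j\tilde\alpha(t_j)E_\theta(y^{(j)},w^{(j)}),\qquad i=0,1,2,$$
$$F=10-t+\nu\sum_k\Big(\sqrt{1+Y_k^2}-1\Big)+\sum_{j\ge0}S^j\alpha(t_j)\beta(t_j)\,\psi_\theta\big(y^{(j)},w^{(j)},\ln\beta(t_j)\big),\tag{13}$$
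where $Y_k$ runs over the coordinates of $Y=(Y^0,Y^1,Y^2)$. Let
$$g_\theta:=(F/10,\ \Lambda\rho^0,\ \Lambda\rho^1,\ \Lambda\rho^2).$$
This mapping has $3m+1=s_0$ components, and $g_\theta(0)=(1,0,0,0)$.

For each $t$, at most one $j$ in each residue class satisfies $t_j\in(1,S^3)$. Hence $g_\theta$ is smooth and satisfies (a). The factors $S^j$ and $S^{-j}$ cancel upon differentiation, so $\|g_\theta'\|$ has a moderate bound on the whole space.

2\. *Change of coordinates.* Let $W=(W^0,W^1,W^2)$ and $\rho=(\rho^0,\rho^1,\rho^2)$. By the triangular form of $E_\theta$, the components of $W$ can be recovered from $(Y,\rho,t)$ one after another. Thus $(Y,W,t)\mapsto(Y,\rho,t)$ is a diffeomorphism, and both it and its inverse have moderate Lipschitz constants.

Call $j$ *active* if $t_j\in(2,2S^2)$. There are at most three active indices, and only they contribute to (13) and its derivatives. For an active $j$ with residue $i$, we have
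$$w^{(j)}-E_\theta(y^{(j)},w^{(j)})=S^{-j}\rho^i.\tag{14}$$
So keeping $\rho$ fixed means keeping $r$ fixed in Lemma 5.3.

3\. *Regularity.* We claim that, in the coordinates $(Y,\rho,t)$, every point satisfies
$$|\nabla_YF|\ge\nu/2\qquad\text{or}\qquad\partial_tF\le-1/2.\tag{15}$$
Assume that $|\nabla_YF|<\nu/2$, and let $j$ be active, with residue $i$. For a coordinate $Y_k$ of $Y^i$ and the corresponding coordinate $y_k$ of $y^{(j)}$,
$$\frac{\partial F}{\partial Y_k}=\alpha(t_j)\beta(t_j)\frac{\partial\psi_\theta}{\partial y_k}+\frac{\nu Y_k}{\sqrt{1+Y_k^2}}.\tag{16}$$
If $|y_k|\ge2$, then $|Y_k|\ge2$, and the second term exceeds $\nu/2$ in modulus. By Lemma 5.3(i), the first term does not have the opposite sign, which contradicts our assumption. Hence all coordinates of $y^{(j)}$ lie in $(-2,2)$.

If $\beta'(t_j)\ne0$, then (12) and (16) give $|\nabla_y\psi_\theta|\le C\nu S\le\eta$, so Lemma 5.3(ii) applies. Whether or not $\beta'(t_j)$ vanishes, the derivative in $t$ of the $j$th term of (13) therefore satisfies
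$$\alpha'\beta\,\psi_\theta+\alpha\beta'(\psi_\theta+\partial_\tau\psi_\theta)\le CH/S=C/M.$$
Summing over the active indices gives $\partial_tF\le-1+C/M\le-1/2$, which proves (15).

By (15), the derivative of $(Y,\rho,t)\mapsto(F,\rho)$ has a right inverse of moderate norm. Indeed, one first makes the prescribed change in $\rho$, whose effect on $F$ is moderate, and then corrects $F$ along its gradient in $(Y,t)$. By Step 2, there is a moderate $R$, independent of $\theta$, such that $\operatorname{cov}(g_\theta')\ge1/R$ everywhere. The mappings
$$f_\theta(z):=g_\theta(Rz)$$
satisfy (a) and (b).

4\. *Extraction of a stalling point.* It suffices to prove (c) for $g_\theta$. If $|g_\theta(z)|\le1/2$, then $F\le5$ and $|\rho|\le1/\Lambda$.

Suppose that $\psi_\theta\ge1/4$ in every active term. Then all summands in both sums of (13) are nonnegative, so $F\ge6$ if $t\le4$. If $t>4$, some $j\ge0$ has $t_j\in[4,4S]$. The corresponding term is at least $4S^{j+1}\ge t$, so $F\ge10$. Both cases contradict $F\le5$.

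Thus $\psi_\theta<1/4$ in some active term. By (14) and Lemma 5.3(iii), there is a stalling point among the at most $3\cdot12$ points determined by the vectors $y^{(j)}$ with active $j$. □

## 6 Lower Bound for Underdetermined Systems

**Theorem 6.1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $s\ge2377$, $n\ge s+2520$ and $\kappa\ge\kappa_0$. Then there is a point-dependent $\kappa$-enclosure $\mathcal A:\mathbb R^n\rightrightarrows L(\mathbb R^n,\mathbb R^s)$ such that any deterministic or randomized method which finds a point with $|f(x)|\le1/2$ for every $C^\infty$ mapping $f\in\mathcal F(\mathcal A)$ needs at least $\kappa^c$ evaluations in the worst case. This remains true if each evaluation returns the derivatives of $f$ of all orders.*

*In particular, for these $n$, $s$ and $\kappa$,*
$$\kappa^c\le N(n,s,\kappa,1/2)\le2\kappa^2,\qquad\text{while}\qquad N(n,n,\kappa,1/2)\le1+n(n+1)\ln(1+12\kappa^2).$$

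*Proof* The upper bounds come from Proposition 3.1 and Theorem 4.1. For the lower bound, it is enough to treat $(n,s)=(n_0,s_0)$. Larger dimensions are obtained by appending unknowns $x_i$ with equations $x_i=0$, and unknowns which do not occur in the equations.

Put $M=\lfloor\kappa^{1/C_0}\rfloor$, take the family of Theorem 5.1, and define
$$\mathcal A(z):=\{f_\theta'(z):\theta\in\Theta\}.$$
This set is the image of the cube of nodal values under an affine mapping which depends continuously on $z$. By property (b), $\mathcal A$ is a $\kappa$-enclosure, and every $f_\theta$ belongs to $\mathcal F(\mathcal A)$. Suppose that a method solves all these instances with at most $N$ evaluations. We use it to find an approximately stationary point of an arbitrary $\varphi:Q\to\mathbb R$ with $1$-Lipschitzian gradient.

First evaluate $\varphi$ and $\nabla\varphi$ at $0$. If $|\partial_i\varphi(0)|>2$, subtract a multiple of $v_i$ so as to reduce this modulus to $2$, keeping the sign. Both before and after this change, $\partial_i\varphi$ has that sign and modulus greater than $1/2$ throughout $Q$. Hence the $\gamma$-stationary points with $\gamma\le1/2$ are unchanged. We may therefore assume that $|\nabla\varphi|\le5$ and $|\varphi-\varphi(0)|\le8$ on $Q$. Define
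$$T_0(v)=\Pi(v-\nabla\varphi(v)),\qquad V_0(v)=\frac12+\frac{\varphi(v)-\varphi(0)}{16},\qquad\theta_{ij}=(T_0,V_0)\Big(\frac iM,\frac jM\Big).$$
The mappings $T_0$ and $V_0$ are $2$-Lipschitzian, so the resulting $\theta=(T,V)$ differs from $(T_0,V_0)$ by at most $C/M$.

By property (a), an evaluation of $f_\theta$ with all its derivatives can be simulated by $C_0$ evaluations of $(\varphi,\nabla\varphi)$. Run the method on $f_\theta$. If it succeeds, property (c) supplies at most $36$ points, one of which is a stalling point $a$. For this point, the usual estimate for a projected gradient step gives
$$\tfrac12|a-T_0(a)|^2\le\varphi(a)-\varphi(T_0(a))\le16\Delta(a)+C/M\le C/M.$$

Among the supplied points choose $\bar a$ minimizing $|\bar a-T_0(\bar a)|$, and return $\bar v=T_0(\bar a)$. Since $\bar a-\nabla\varphi(\bar a)-\bar v\in N_Q(\bar v)$, we get
$$\operatorname{dist}(-\nabla\varphi(\bar v),N_Q(\bar v))\le2|\bar a-\bar v|\le CM^{-1/2}.$$
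In total, $C_0N+37$ evaluations were enough. Theorem 3.1 yields $C_0N+37\ge M^{1/6}/C$. For large $\kappa$, this implies $N\ge\kappa^c$ with $c=1/(7C_0)$. □

*Remark 6.1* Let $\mathcal A$ be the enclosure just constructed. Suppose that $h:\mathbb R^s\to\mathbb R^n$ is continuously differentiable, $h(0)=0$, and $u\mapsto\mathcal A(h(u))h'(u)$ is a $\kappa'$-enclosure. Applying Theorem 4.1 to $f\circ h$ gives
$$1+s(s+1)\ln(1+12\kappa'^2)\ge\kappa^c.$$
So in fixed dimensions, such a nonlinear substitute for a nondegeneracy subspace, if it exists at all, has condition number exponential in a power of $\kappa$.

The same reasoning covers adaptive reductions to several square systems with known enclosures. The number of these systems, their dimensions, the number of evaluations of $f$ per evaluation of a system, and the logarithms of their condition numbers and inverse relative accuracies cannot all be $\kappa^{o(1)}$.

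## 7 Conclusions and Open Questions

The existence theory of [2] treats square and underdetermined regular equations alike, but their evaluation complexities are very different. With a known convex enclosure and fixed dimensions, halving the residual of a square system takes $\Theta(\log\kappa)$ evaluations in the worst case. For underdetermined systems in the dimensions of Theorem 6.1, it takes between $\kappa^c$ and $2\kappa^2$. In those dimensions, the descent process underlying [2] is therefore optimal up to the value of the exponent.

Several questions are not settled here. Our hard enclosures depend on the point, and we do not know whether a logarithmic bound holds for underdetermined systems with a constant enclosure. We made no effort to reduce the dimensions, and the construction does not reach the case $n=s+1$, in which the solution sets are curves. The best exponent in Theorem 6.1 is also unknown. Finally, Theorem 4.1 chooses its points by a fixed point argument, and it remains to identify the enclosures for which this choice can be made with few arithmetic operations.
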